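\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\RS}{\mathrm{RSupp}}

\begin{document}
\title{Joint sparsity recovery under the Poisson noise model with fewer measurements per vector than nonzero rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ nonnegative vectors of dimension $K$ that share a sparsity pattern of size at most $s$. They are observed under Poisson noise through different mixing matrices with $M$ rows each. We determine how many vectors are needed to recover the pattern of every such signal when $M\le s/10$, where the vectors themselves cannot be recovered. For every choice of matrices and at every intensity, order $\min\{K/M,\,(s/M)^2\log(K/s)/\log(s/M)\}$ vectors are necessary. The same number without the division by $\log(s/M)$ is sufficient, both for confidence-constrained row sparsity minimization and for a tuning-free polynomial-time decoder. When $s/M$ is at least a fixed power of $K$, the exact order is $\min\{K/M,\,s^2/M^2\}$. The $\ell_{1,2}$ relaxation behaves very differently. If $M\le 2s-4$ and $N<K/(M+2)$, it fails on some signal for every choice of nonnegative matrices.
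\end{abstract}

\section{Introduction}

\subsection{Background}

In the multiple measurement vector (MMV) problem, several sparse vectors with a common support are observed through linear measurements. When all vectors are measured by the same matrix, the benefit of having many of them is well understood. The uniqueness condition of Chen and Huo \cite{chenhuo}, shown to be necessary by Davies and Eldar \cite{davies}, lowers the number $M$ of measurements per vector from $2s$ to $s+1$ at best. In the worst case, mixed norm relaxations do not realize this gain \cite{davies,berg}.

Chunikhina, Raich, and Nguyen \cite{crn} studied the MMV problem with Poisson counts and a different mixing matrix for each vector. They proposed to select the row sparsest matrix in a confidence set, and proved that it has the correct row sparsity pattern at high intensity. Their guarantee asks each matrix to satisfy the restricted isometry property (RIP) of order $2s$. It therefore needs $M\ge 2s$ however many vectors are available. They computed with the $\ell_{1,2}$ relaxation, and asked when it gives the same result as row sparsity minimization.

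Different matrices are known to help on average. Heckel and B\"olcskei \cite{heckel} proved this for the $\ell_{1,2}$ relaxation with random amplitudes. Baron et al.\ \cite{baron} showed that, with random amplitudes and matrices, the support can be found even for $M<s$ as $N\to\infty$. For Gaussian matrices and $(\log s)^2\le M<s/2$, Ramesh, Murthy, and Tyagi \cite{ramesh1} found that $\Theta((s/M)^2\log K)$ vectors are needed. They later treated fixed signals of bounded dynamic range, and asked for estimators that do not know the support size \cite{ramesh2}. Their upper bounds concern a signal chosen independently of the matrices, and their lower bound is specific to the Gaussian ensemble. These results leave open what the best fixed matrices can do for all signals at once.

For $M=1$ this question is combinatorial group testing. There, order $\min\{K,\,s^2\log K/\log s\}$ tests are necessary \cite{dr,ruszinko,furedi} and order $s^2\log K$ are sufficient. The quantity $(s/M)^2$ appears in group testing models where a pool is readable only if it contains at most $M$ active items \cite{debonis,klonowski,kowalski}. In particular, Kowalski and Pajak \cite{kowalski} prove a lower bound of order $\min\{K/M,(s/M)^2\}$ in such a model. These bounds do not apply to general matrices, because $M$ linear measurements can be informative when far more than $M$ active columns contribute to them.

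\subsection{Our contributions}

We obtain the following results: 1) a lower bound on the number of measurement vectors that holds for all real mixing matrices and all decoders, even without noise (Theorem~\ref{thmLower}); 2) flux-preserving matrices that meet this bound up to a factor $\log(s/M)$, and up to a constant when $s/M$ is bounded or is a power of $K$ (Theorem~\ref{thmDesign}); 3) exact pattern recovery with these matrices under Poisson noise and without RIP, by the program of \cite{crn} and by a polynomial-time algorithm that is not given $s$ (Theorems~\ref{thmRSM} and~\ref{thmAlg}); and 4) an answer, for uniform recovery, to the question raised in \cite{crn}: no compressive choice of nonnegative matrices makes the $\ell_{1,2}$ relaxation correct when $M\le 2s-4$, whereas $M=2s+1$ suffices without noise (Theorem~\ref{thmRelax}).

Several ingredients are borrowed. The counting in Theorem~\ref{thmLower}(a) is that of Dushnik \cite{dushnik} and of \cite{kowalski}. The outline of Theorem~\ref{thmLower}(b) follows the own-subset method of \cite{ruszinko,furedi}. The construction uses code concatenation \cite{ks}, list-disjunct matrices \cite{dgv,inr}, and Odlyzko's bound for a random vector and a fixed subspace \cite{odlyzko}. The main new steps are an entropy bound for systems of linear spans (Lemma~\ref{lemEntropy}) and the structural argument behind Theorem~\ref{thmRelax}.

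\subsection{Notations}

\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$. The vector $1_F$ is the indicator of a set $F$, and $e_k=1_{\{k\}}$. The positive and negative parts of a vector $\alpha$ are $\alpha^+$ and $\alpha^-$.
\item A matrix $X\in\mathbb{R}^{K\times N}$ has columns $x_i$ and entries $X(j,i)$. The set of its nonzero rows is $\RS(X)$. We put $\|X\|_{R^0}=|\RS(X)|$, and $\|X\|_{1,2}$ is the sum of the Euclidean norms of the rows.
\item The $j$th column of $A_i$ is $a_{ij}$. For $T\subseteq[K]$ we put $V_i(T)=\mathrm{span}\{a_{ik}:k\in T\}$.
\item The I-divergence is $I(y\|\lambda)=y\ln(y/\lambda)+\lambda-y$, summed over entries for vectors.
\item The letters $c$ and $C$ denote positive absolute constants, and $\sigma=s/M$.
\end{itemize}

\section{Problem formulation: uniform recovery of the row sparsity pattern}

As in \cite{crn}, all columns of the signal have the same support. Let $s\le K$, and let $\mathcal X_s$ be the set of matrices in $\mathbb{R}_+^{K\times N}$ with at most $s$ nonzero rows, each of which has only positive entries. The subset in which these entries lie in $[\gamma,B]$, where $0<\gamma\le B$, is $\mathcal X_s(\gamma,B)$.

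A \emph{design} is a list of known $M\times K$ matrices $A_1,\dots,A_N$. For a nonnegative design and a signal $\tilde X\in\mathcal X_s$, we observe the independent counts
\[
y_i(r)\sim\mathrm{Poisson}\big((A_i\tilde x_i)(r)\big),\qquad i\in[N],\ r\in[M].
\]
The goal is to find $\RS(\tilde X)$, using one design for all signals. We call the list $(A_ix_i)_{i\in[N]}$ the \emph{means} of $X$.

\begin{Def}
A real design \emph{identifies} a class of signals if any two members of the class with the same means have the same row sparsity pattern. The least $N$ for which some real design identifies $\mathcal X_s$ is $N^*(K,s,M)$.
\end{Def}

Suppose $X$ and $X'$ have the same means and different patterns. Then $\theta X$ and $\theta X'$ generate the same distribution of counts at every intensity $\theta>0$, so every decoder errs on one of them with probability at least $1/2$. Identification is therefore necessary for recovery.

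\section{Confidence-constrained row sparsity minimization}

For $\epsilon>0$, define the polyhedron
\begin{equation}\label{box}
\mathcal C_\epsilon=\Big\{X\ge0:\ \big(\sqrt{y_i(r)}-\sqrt\epsilon\big)_+^2\le (A_ix_i)(r)\le\big(\sqrt{y_i(r)}+\sqrt\epsilon\big)^2\ \text{ for all } i,r\Big\}.
\end{equation}

\begin{Def}
A \emph{confidence set of radius $\epsilon$} is a closed set $\mathcal S\subseteq\mathcal C_\epsilon$, computed from the counts, such that membership of a matrix $X\ge0$ depends only on its means.
\end{Def}

\begin{prop}[Parameter-free confidence sets]\label{propSets}
The maximum likelihood set $\{X\ge0:\sum_iI(y_i\|A_ix_i)\le\epsilon\}$ of \cite{crn} is a confidence set of radius $\epsilon$. If $p\in(0,1)$ and $\epsilon=\ln(2MN/p)$, then $\tilde X\in\mathcal C_\epsilon$ with probability at least $1-p$.
\end{prop}

For a confidence set $\mathcal S$, row sparsity minimization and its relaxation are
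\begin{align}
&\text{minimize}\quad\|X\|_{R^0}\quad\text{subject to}\quad X\in\mathcal S,\label{RSM}\\
&\text{minimize}\quad\|X\|_{1,2}\quad\text{subject to}\quad X\in\mathcal S.\label{L12}
\end{align}
With the maximum likelihood set, these are the programs MLCC-RSM and MLCC-L12M of \cite{crn}.

\section{Exact row sparsity pattern recovery: Theoretical guarantees}

We first give the obstruction to recovery and the resulting lower bounds. We then give matching designs and the recovery guarantee. All proofs are in the Appendix.

\begin{prop}[Masking of a row]\label{propMask}
Let $j\notin T$ and $|T|\le s-1$. Suppose that $a_{ij}=\sum_{k\in T}c_{ik}a_{ik}$ for every $i\in[N]$. Then the design does not identify $\mathcal X_s$. If all $|c_{ik}|\le1$, it does not identify $\mathcal X_s(1,3)$.
\end{prop}

The coefficients may change with $i$, because the amplitudes may change from one vector to the next. If all matrices are equal, the proposition forces $M\ge s$. With different matrices, it only requires that each pair $(j,T)$ be separated by at least one of them. The next theorem shows how many matrices this takes.

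\begin{thm}[Necessary number of measurement vectors]\label{thmLower}
Let $A_1,\dots,A_N$ be arbitrary real $M\times K$ matrices.
\begin{itemize}
\item[(a)] If the design identifies $\mathcal X_s(1,3)$, then
$\displaystyle N>\min\Big\{\frac{K}{2M},\ \frac{\sigma^2}{4}\Big\}$.
\item[(b)] If the design identifies $\mathcal X_s$ and $s\ge10M$, then
$\displaystyle N\ge\min\Big\{\frac{K}{80M},\ \frac{\sigma^2\ln(K/s)}{240\ln\sigma}\Big\}$.
\end{itemize}
\end{thm}

For the upper bounds we use a quantitative form of separation, together with a property that allows fast decoding.

\begin{Def}\label{defSep}
Let $0<\eta\le1$. A nonnegative design is \emph{$(s,\eta)$-separating} if all its columns sum to one, all its nonzero entries are at least $\eta$, and the following hold.
\begin{itemize}
\item[(S1)] Whenever $j\notin T$ and $|T|\le2s$, there is an $i$ such that $\|a_{ij}-v\|_\infty\ge\eta$ for all $v\in V_i(T)$.
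\item[(S2)] Whenever $|S|\le s$, at most $2s$ indices $j$ satisfy $\mathrm{supp}(a_{ij})\subseteq\bigcup_{k\in S}\mathrm{supp}(a_{ik})$ for all $i$.
\end{itemize}
\end{Def}

\begin{thm}[Sufficient number of measurement vectors]\label{thmDesign}
Let $2\le M\le2s\le K$. There are $(s,\eta)$-separating designs with
\begin{itemize}
\item[(a)] $N\le C\sigma^2\ln(K/s)$ and $\eta=1/(24M^2)$;
\item[(b)] $N\le C\kappa^2\sigma^2$ and $\eta=1/(6KM^2)$, provided that $K\le\sigma^\kappa$ for an integer $\kappa\ge1$;
\item[(c)] $N=\lceil K/(M-1)\rceil$ and $\eta=1$.
\end{itemize}
\end{thm}

A separating design identifies $\mathcal X_s$. To see this, apply (S1) to an index $j$ that lies in only one of two patterns, with $T$ the rest of their union. The two theorems therefore give the following.

\begin{cor}\label{corLaw}
Let $M\ge2$ and $10M\le s\le K/2$. Then
\[
c\min\Big\{\frac KM,\ \frac{s^2}{M^2}\,\frac{\ln(K/s)}{\ln(s/M)}\Big\}\ \le\ N^*(K,s,M)\ \le\ C\min\Big\{\frac KM,\ \frac{s^2}{M^2}\ln\frac Ks\Big\}.
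\]
If moreover $K\le(s/M)^\kappa$ for an integer $\kappa$, then
\[
\frac14\min\Big\{\frac KM,\frac{s^2}{M^2}\Big\}\ <\ N^*(K,s,M)\ \le\ C\kappa^2\min\Big\{\frac KM,\frac{s^2}{M^2}\Big\}.
\]
\end{cor}

Up to logarithms, the total number of measurements $MN^*$ is thus $\min\{K,s^2/M\}$. It moves from the group testing value $s^2$ to the compressed sensing value $s$ as $M$ grows. The corollary also holds for signed signals with a common support, since the argument from (S1) does not use signs.

\begin{thm}[Exact recovery for row sparsity minimization]\label{thmRSM}
Let the design be $(s,\eta)$-separating, let $\mathcal S$ be a confidence set of radius $\epsilon$, and let $\tilde X\in\mathcal X_s(\gamma,B)$ with
\begin{equation}\label{snr}
\eta\gamma\ \ge\ 6\sqrt{\epsilon sB}.
\end{equation}
Whenever $\tilde X\in\mathcal S$, every solution $X^*$ of \eqref{RSM} satisfies $\RS(X^*)=\RS(\tilde X)$.
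\end{thm}

Take the design of Theorem~\ref{thmDesign}(a) and $\mathcal S=\mathcal C_\epsilon$ with $\epsilon=\ln(2MN/p)$. Recovery then has probability at least $1-p$ once $\gamma\ge C(B/\gamma)\,sM^4\ln(2MN/p)$. We have not optimized the powers of $s$ and $M$. The square root of the peak amplitude in \eqref{snr}, however, cannot be avoided by a compressive design with at most $s^2/4$ measurements in total.

\begin{prop}[Necessary intensity]\label{propShot}
Let the design be nonnegative with column sums at most one, and let $MN\le\min\{s^2/4,K/2\}$. If some decoder finds the pattern of each signal in $\mathcal X_s(\gamma,B)$ with probability at least $3/4$, then $\gamma\ge\sqrt{B/(2N)}$.
\end{prop}

\section{Convex relaxation}

We now ask whether \eqref{L12} can replace \eqref{RSM}. Its noiseless form is
\begin{equation}\label{noiseless}
\underset{X\ge0}{\text{minimize}}\quad\|X\|_{1,2}\quad\text{subject to}\quad A_ix_i=A_i\tilde x_i,\quad i\in[N].
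\end{equation}
Only the pattern has to be correct, and the solution may differ from $\tilde X$. The usual null space conditions for the individual matrices are therefore not necessary. One could hope that each matrix repairs the ambiguities left by the others, as happens for \eqref{RSM}. The next theorem rules this out.

\begin{thm}[Failure of the $\ell_{1,2}$ relaxation]\label{thmRelax}
Let $M\le2s-4$ and $(M+2)N<K$. For every nonnegative design that identifies $\mathcal X_s$, there is a signal $\tilde X\in\mathcal X_s$ with the following properties.
\begin{itemize}
\item[(a)] Every solution of \eqref{noiseless} has a nonzero row outside $\RS(\tilde X)$.
\item[(b)] There is a $\delta>0$ such that the following holds for each $\epsilon>0$ and all sufficiently large $\theta$. If a confidence set of radius $\epsilon$ contains $\theta\tilde X$, then every solution of \eqref{L12} has a row outside $\RS(\tilde X)$ of norm at least $\delta\theta$.
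\end{itemize}
\end{thm}

A design that does not identify $\mathcal X_s$ defeats every decoder, so the relaxation fails for all nonnegative designs in this range. By (b), the false row is of the same order as the signal. Thresholding at the noise level does not remove it.

The range of $M$ is optimal up to an additive constant. For $M=2s+1$, take $a_{ij}=(1,t_j,\dots,t_j^{2s})^{\mathrm T}$ with distinct $t_j>0$, as in \cite{fuchs,dt}. The polynomial $\prod_{k\in\RS(\tilde X)}(t-t_k)^2$ shows that every feasible point of \eqref{noiseless} vanishes outside $\RS(\tilde X)$. It then equals $\tilde X$ by linear independence.

The gap between the two programs can be exponential. For fixed $s$ and $2\le M\le2s-4$, program \eqref{RSM} succeeds with $O(\log K)$ vectors, while \eqref{L12} needs $\Omega(K)$. There is also a gap in the regime $N\ll M\ll K$ of \cite{crn}. For $K=s^2$ and $M=s^{3/4}$, the optimal number of vectors is $\Theta(s^{1/2})$, while \eqref{L12} needs $\Omega(s^{5/4})$.

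\section{Solution: Screening and linear programming}

The failure of the relaxation does not mean that the problem is computationally hard. A row that is absent from one vector is absent from all of them, so a zero count in any vector rules out rows everywhere. Algorithm~\ref{alg} first discards these rows. It then keeps a remaining row only if the counts cannot be explained without it.

\begin{algorithm}
\caption{Screening followed by feasibility tests}\label{alg}
{\bf Input}: counts $y_1,\dots,y_N$; matrices $A_1,\dots,A_N$; error probability $p$\\
{\bf Output}: pattern $\hat S$
\begin{algorithmic}[1]
\STATE $\epsilon\gets\ln(2MN/p)$, \ $\hat S\gets\emptyset$
\STATE $D\gets\{j:\ y_i(r)>0\text{ for all }(i,r)\text{ with }a_{ij}(r)>0\}$
\FOR{$j\in D$}
\IF{no $X\in\mathcal C_\epsilon$ has $\RS(X)\subseteq D\setminus\{j\}$}
\STATE $\hat S\gets\hat S\cup\{j\}$
\ENDIF
\ENDFOR
\end{algorithmic}
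\end{algorithm}

Each test is a linear feasibility problem, and there are at most $K$ tests. The algorithm does not use $s$, $\gamma$, $B$, or $\eta$.

\begin{thm}[Exact recovery in polynomial time]\label{thmAlg}
Let the design be $(s,\eta)$-separating with $M\ge2$. Let $\tilde X\in\mathcal X_s(\gamma,B)$, and let \eqref{snr} hold with $\epsilon=\ln(2MN/p)$. Then Algorithm~\ref{alg} returns $\RS(\tilde X)$ with probability at least $1-p$. This remains true if the bounds in \eqref{box} are rounded outward to integers.
\end{thm}

\section{Conclusion}

Different mixing matrices make it possible to recover the row sparsity pattern of every signal with far fewer measurements per vector than nonzero rows. The cost is about $(s/M)^2$ vectors when $K\ge s^2/M$, and no design avoids it. Confidence-constrained row sparsity minimization attains this cost under Poisson noise, as does a tuning-free method based on linear programming. The $\ell_{1,2}$ relaxation needs about $2s$ measurements per vector whenever the design is compressive.

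Three points remain open. A factor $\log(s/M)$ separates our general bounds; for $M=1$ this is the long-standing gap for cover-free families. The intensity condition \eqref{snr} is shown to be tight only in its dependence on $B$. Finally, the signal in Theorem~\ref{thmRelax} may have a large dynamic range, and we do not know the threshold for the relaxation when that range is bounded.

\section{Appendix}

\subsection{Proof of Proposition \ref{propSets}}

\begin{proof}
The inequality $\ln(y/\lambda)\ge2(1-\sqrt{\lambda/y})$ gives $I(y\|\lambda)\ge(\sqrt y-\sqrt\lambda)^2$, and this bound is also true when $y$ or $\lambda$ is zero. The constraints in \eqref{box} say that $|\sqrt{y_i(r)}-\sqrt{(A_ix_i)(r)}|\le\sqrt\epsilon$. This proves the first claim.

Let $y\sim\mathrm{Poisson}(\lambda)$. The Chernoff bound gives $\mathbb P(y\ge t)\le e^{-I(t\|\lambda)}$ for $t\ge\lambda$, and $\mathbb P(y\le t)\le e^{-I(t\|\lambda)}$ for $0\le t\le\lambda$. Hence $\mathbb P(|\sqrt y-\sqrt\lambda|>\sqrt\epsilon)\le2e^{-\epsilon}$. A union bound over the $MN$ counts proves the second claim.
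\end{proof}

We record one consequence of \eqref{box}. If $\mu$ and $\lambda$ are corresponding entries of the means of two members of $\mathcal C_\epsilon$, then $|\sqrt\mu-\sqrt\lambda|\le2\sqrt\epsilon$, and so
\begin{equation}\label{width}
|\mu-\lambda|\le4\sqrt{\epsilon\lambda}+4\epsilon.
\end{equation}

\subsection{Proof of Proposition \ref{propMask}}

\begin{proof}
Choose $t\ge1$ with $t\ge1+|c_{ik}|$ for all $i,k$. Let $X'$ equal $t$ on the rows in $T$ and zero elsewhere. Let $X(j,i)=1$, let $X(k,i)=t-c_{ik}$ for $k\in T$, and let $X$ vanish elsewhere. Both matrices are in $\mathcal X_s$. They have equal means and different patterns. If all $|c_{ik}|\le1$, the choice $t=2$ places both in $\mathcal X_s(1,3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmLower}}

\subsubsection{Auxiliary lemmas}

The first lemma is the classical maximal volume principle.

\begin{lem}\label{lemVolume}
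A finite family of vectors spanning a real space of dimension $d$ contains $d$ members such that every member of the family is a linear combination of them with coefficients in $[-1,1]$.
\end{lem}

\begin{proof}
Choose $d$ members whose determinant is largest in absolute value, and apply Cramer's rule.
\end{proof}

\begin{lem}\label{lemCount}
If $N\le\min\{K/(2M),\sigma^2/4\}$, there are $j$ and $T\not\ni j$ with $|T|\le s-1$ such that, for every $i$, $a_{ij}=\sum_{k\in T}c_{ik}a_{ik}$ with all $|c_{ik}|\le1$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lemVolume} to all columns of $A_i$, and let $U_i$ be the resulting set of at most $M$ indices. Since $MN\le\lfloor K/2\rfloor$, there is a set $U$ of $\lceil s/2\rceil$ indices disjoint from all the $U_i$. Apply Lemma~\ref{lemVolume} to the columns of $A_i$ indexed by $U$ to obtain $U_i'\subseteq U$.

We have $\sum_i|U_i'|\le MN$. So some $j\in U$ lies in at most $2MN/s$ of the sets $U_i'$. Put
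\[
T=(U\setminus\{j\})\ \cup\bigcup_{i:\,j\in U_i'}U_i .
\]
The second part has at most $2M^2N/s\le s/2$ elements, so $|T|\le\lceil s/2\rceil-1+\lfloor s/2\rfloor=s-1$. For each $i$, the set $T$ contains $U_i'$ or $U_i$. Either one gives the required representation of $a_{ij}$.
\end{proof}

The next lemma is the key step. Once $5M$ columns are available for masking, each matrix contributes only three bits toward telling columns apart, however large $M$ is.

\begin{lem}\label{lemEntropy}
Let $E\subseteq[K]$ and $F\subseteq[N]$. Suppose that for every $j\in E$ and every $T\subseteq E\setminus\{j\}$ with $|T|\le5M$, there is an $i\in F$ with $a_{ij}\notin V_i(T)$. Then $|E|\le5M\cdot8^{|F|}$.
\end{lem}

\begin{proof}
Assume $E\neq\emptyset$, and let $J$ be uniform on $E$. Starting from $T=\emptyset$, we build a set $T$ by two kinds of steps.

A \emph{question about} $i\in F$ reveals whether $a_{iJ}\in V_i(T)$ for the current $T$. The index $i$ is \emph{open} until a question about it is answered yes, and \emph{closed} afterwards. The \emph{candidates} are the elements of $E$ consistent with all answers so far.

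A \emph{draw} adds a uniformly random candidate to $T$. It uses a fresh part of a random seed $\omega$ that is independent of $J$. Thus, given all past answers and draws, $J$ is uniform on the candidates.

\emph{Stage 1} has $4M$ rounds. In each round, as long as there is an open $i$ such that at least half of the candidates $k$ satisfy $a_{ik}\in V_i(T)$, we ask about the smallest such $i$. After this question, either $i$ is closed or no candidate satisfies the condition for $i$. The questioning therefore stops, and we end the round with one draw.

Each question in this stage closes its index with conditional probability at least $1/2$. The expected number of questions about a given $i$ is thus at most $2$.

If $i$ is open at the time of a draw, then $\dim V_i(T)$ increases with conditional probability at least $1/2$. So each round multiplies the expectation of $2^{-\dim V_i(T)}\,1\{i\text{ is open}\}$ by at most $3/4$. Since $\dim V_i(T)\le M$,
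\[
\mathbb P(i\text{ is open after Stage 1})\le2^M(3/4)^{4M}\le(2/3)^M .
\]

\emph{Stage 2} has $M$ rounds. In each round we ask about every open index and then make one draw. If $i$ is still open at the draw, no candidate $k$ has $a_{ik}\in V_i(T)$, so $\dim V_i(T)$ increases. The expected number of questions about $i$ in this stage is at most $M(2/3)^M<1$.

At the end, each $i\in F$ is closed or has $V_i(T)=\mathbb R^M$. Hence $a_{iJ}\in V_i(T)$ for all $i\in F$. Since $|T|\le5M$, the hypothesis forces $J\in T$.

Let $Q$ be the binary string of all answers. Its expected length is at most $3|F|$. For fixed $\omega$, the possible values of $Q$ form a prefix-free set, and $Q$ determines $T$. Measuring entropy in bits, we get
\[
\log_2|E|=H(J\mid\omega)\le H(Q\mid\omega)+H(J\mid Q,\omega)\le3|F|+\log_2(5M).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thmLower}}

\begin{proof}
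Part (a) follows from Lemma~\ref{lemCount} and Proposition~\ref{propMask}. For part (b), put
\[
w=2N/\sigma,\qquad b=\lfloor\sigma/10\rfloor,\qquad u=\lceil w/b\rceil .
\]
Since $\sigma\ge10$, we have $b\ge\max\{1,\sigma/20\}$ and $1\le u\le N$.

\emph{Reduction to few matrices per column.}
Start with $T_0=\emptyset$. While some $j$ satisfies $a_{ij}\notin V_i(T_0)$ for more than $w$ indices $i$, add this $j$ to $T_0$. Each addition raises $\sum_i\dim V_i(T_0)$ by more than $w$, and the sum never exceeds $MN$. The process therefore stops with $|T_0|<MN/w=s/2$. At that point the set $F(j)=\{i:a_{ij}\notin V_i(T_0)\}$ has at most $w$ elements for every $j$.

\emph{Own sets.}
Say that $j$ \emph{owns} $F\subseteq[N]$ if there is no $T\not\ni j$ with $|T|\le5M$ and $a_{ij}\in V_i(T)$ for all $i\in F$. We claim that every $j\notin T_0$ owns a set of size $u$.

Cover $F(j)$ by $b$ sets of size $u$. If $j$ owns none of them, let $T_1,\dots,T_b$ be sets that show this. Then $T=T_0\cup T_1\cup\dots\cup T_b$ omits $j$ and has fewer than $s/2+5Mb\le s$ elements. Also $a_{ij}\in V_i(T)$ for all $i\in[N]$. This contradicts Proposition~\ref{propMask}, and the claim follows.

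\emph{Counting.}
By Lemma~\ref{lemEntropy}, a given set of size $u$ has at most $5M\cdot8^u$ owners. Hence
\[
K/2\le K-|T_0|\le5M\cdot8^u\binom Nu .
\]
If $u=1$, this gives $N\ge K/(80M)$. Suppose $u\ge2$. Since $N/u\le Nb/w\le\sigma^2/20$, we have
\[
\frac Ks\le\frac K{10M}\le\Big(\frac{8eN}u\Big)^u\le\sigma^{3u}.
\]
On the other hand, $u\le2(u-1)<2w/b\le80N/\sigma^2$. The two inequalities give $N\ge\sigma^2\ln(K/s)/(240\ln\sigma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmDesign}}

\begin{proof}
Put $m=M-1\ge M/2$ and $\ell=\ln(eK/s)$. Note that $\ell\le C\ln(K/s)$ and $s/m\ge1/2$. For an integer $L\ge1$, we construct nonnegative $m\times K$ matrices whose entries are multiples of $1/(Lm)$ and whose column sums are at most one. We then append to each a last row that brings the column sums to one. Appending rows or further matrices preserves (S1) and (S2). All nonzero entries of the final design are at least $1/(Lm)$.

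For (c), cut the $K\times K$ identity matrix into blocks of $m$ rows, padding with zero rows. All entries of the resulting design are $0$ or $1$, and (S1) and (S2) hold with $\eta=1$. For (a) and (b), we combine two groups of matrices.

\emph{Matrices for (S2).}
Take $\lceil3\ell\rceil$ independent uniformly random maps $h:[K]\to[2s]$. Write each as the $2s\times K$ matrix with columns $e_{h(j)}$, and cut it into $\lceil2s/m\rceil$ blocks of $m$ rows.

Fix disjoint sets $S$ and $S'$ of size $s$. The probability that $h(S')\subseteq h(S)$ for all the maps is at most $2^{-3s\ell}$. There are at most $e^{2s\ell}$ such pairs, and $e^2<2^3$. So for some choice of maps, no pair has this property. Any set of fewer than $s$ indices disjoint from $S'$ can be enlarged to one of size $s$, because $K\ge2s$. Hence (S2) holds. This group has $O(\sigma\ell)$ matrices.

\emph{Matrices for (S1), given a code.}
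The number of pairs $(j,T)$ in (S1) is at most $K(eK/2s)^{2s}\le e^{3s\ell}$. Assign to each $j$ a word $f_j\in[q]^w$. Call a position $g\in[w]$ \emph{light} for $(j,T)$ if at most $m/2$ elements $k\in T$ have $f_k(g)=f_j(g)$. Assume for now that
\begin{equation}\label{light}
\text{every pair $(j,T)$ has at least $w/2$ light positions.}
\end{equation}
For each $(g,t)\in[w]\times[q]$ we form one matrix. Its $j$th column is zero if $f_j(g)\ne t$. All other entries are independent and uniform on $\{0,1,\dots,L-1\}/(Lm)$.

Fix $(j,T)$ and a light position $g$. In the matrix indexed by $(g,f_j(g))$, let $a$ be column $j$ and let $V$ be the span of the columns in $T$. Then $d=\dim V\le m/2$, and $a$ is independent of $V$. Condition on $V$.

Apply Lemma~\ref{lemVolume} to the coordinate functionals restricted to $V$. This gives a set $G$ of $d$ coordinates and, for each $r\notin G$, a functional
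\[
\phi_r(z)=z(r)-\sum_{l\in G}b_{rl}\,z(l),\qquad|b_{rl}|\le1,
\]
that vanishes on $V$. Since $d+1\le m$, we have $|\phi_r(a)|\le m\|a-v\|_\infty$ for every $v\in V$.

Suppose that some $v\in V$ has $\|a-v\|_\infty<1/(2Lm^2)$. Then $|\phi_r(a)|<1/(2Lm)$ for all $r\notin G$. Given the entries of $a$ in $G$, this leaves at most one possible value for each other entry. The event therefore has probability at most $L^{-(m-d)}\le L^{-m/2}$.

Different positions use independent matrices. By \eqref{light}, the pair $(j,T)$ violates (S1) with $\eta=1/(2Lm^2)$ with probability at most $L^{-mw/4}$. By the union bound, suitable matrices exist as soon as
\begin{equation}\label{levels}
L>\exp\big(12s\ell/(mw)\big).
\end{equation}
This group has $qw$ matrices.

\emph{The code for (a).}
Take $q=\lceil1024\,es/m\rceil$, $w=\lceil5s\ell/m\rceil$, and independent uniform words. With $n=\lfloor m/2\rfloor+1$, a position fails to be light with probability at most
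\[
\binom{2s}nq^{-n}\le\Big(\frac{4es}{mq}\Big)^n\le16^{-m}.
\]
More than $w/2$ positions fail with probability at most $2^w16^{-mw/2}\le2^{-mw}<e^{-3s\ell}$. So \eqref{light} holds for some code. The value $L=12>e^{12/5}$ satisfies \eqref{levels}, and $qw=O(\sigma^2\ell)$.

\emph{The code for (b).}
Take $w=\lceil12\kappa s/m\rceil$ and a prime $q\in[w,2w]$. Since $q^\kappa\ge\sigma^\kappa\ge K$, we can assign to the indices distinct polynomials of degree less than $\kappa$ over $\mathbb F_q$. The words are their values at $w$ fixed points.

Two words agree in fewer than $\kappa$ positions. The total number of agreements between $f_j$ and the words of $T$ is thus at most $2s\kappa\le mw/6$. So at most $w/3$ positions fail to be light, which gives \eqref{light}. The value $L=3K>e^\ell$ satisfies \eqref{levels}. Finally, $qw=O(\kappa^2\sigma^2)$, and $\ell\le1+\kappa\ln\sigma\le\kappa\sigma$ bounds the size of the first group.
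\end{proof}

\subsection{Proof of Theorems \ref{thmRSM} and \ref{thmAlg}}

\begin{proof}
Let $S=\RS(\tilde X)$ and assume $\tilde X\in\mathcal C_\epsilon$. From \eqref{snr} and $B\ge\eta\gamma$ we get $B\ge36\epsilon s$, and hence $\epsilon\le\sqrt{\epsilon sB}/6$. We first show that
\begin{equation}\label{contain}
X\in\mathcal C_\epsilon\ \text{ and }\ |S\cup\RS(X)|\le2s\quad\Longrightarrow\quad S\subseteq\RS(X).
\end{equation}
Suppose that $j\in S\setminus\RS(X)$, and apply (S1) with $T=(S\cup\RS(X))\setminus\{j\}$. For the resulting $i$, we have $A_i(\tilde x_i-x_i)=\tilde X(j,i)(a_{ij}-v)$ with $v\in V_i(T)$. Therefore
\[
\|A_i(\tilde x_i-x_i)\|_\infty\ge\eta\gamma\ge6\sqrt{\epsilon sB}.
\]
The entries of $A_i\tilde x_i$ are at most $sB$. So \eqref{width} bounds the same norm by $4\sqrt{\epsilon sB}+4\epsilon<5\sqrt{\epsilon sB}$, a contradiction.

In Theorem~\ref{thmAlg} we have $\epsilon>1$. Outward rounding adds at most $1<\epsilon$ to the last bound, which then stays below $5\sqrt{\epsilon sB}$. Thus \eqref{contain} also holds for $X$ in the rounded set.

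\emph{Row sparsity minimization.}
If $\tilde X\in\mathcal S$, a solution $X^*$ of \eqref{RSM} has at most $|S|$ nonzero rows. By \eqref{contain}, its pattern contains $S$. The pattern therefore equals $S$.

\emph{Algorithm \ref{alg}.}
By Proposition~\ref{propSets}, $\tilde X\in\mathcal C_\epsilon$ with probability at least $1-p$. We work on this event.

If $a_{ik}(r)>0$ for some $k\in S$, then $(A_i\tilde x_i)(r)\ge\eta\gamma>\epsilon$, and \eqref{box} forces $y_i(r)>0$. All other counts are zero almost surely. Thus $D$ is the set described in (S2). It contains $S$ and has at most $2s$ elements.

For $j\in D\setminus S$, the matrix $\tilde X$ is feasible in the test, so $j\notin\hat S$. For $j\in S$, a feasible matrix would contradict \eqref{contain}, so $j\in\hat S$.
\end{proof}

\subsection{Proof of Proposition \ref{propShot}}

\begin{proof}
Regard the rows of the design as $MN$ matrices with one row each, and apply Lemma~\ref{lemCount}. We obtain $j$ and $T\not\ni j$ with $|T|\le s-1$ and $a_{ij}(r)\le\sum_{k\in T}a_{ik}(r)$ for all $i$ and $r$.

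Let $X'$ equal $B$ on the rows in $T$ and zero elsewhere. Obtain $X$ from $X'$ by setting all entries of row $j$ to $\gamma$. The Kullback-Leibler divergence between Poisson laws with means $\mu$ and $\lambda$ is $I(\mu\|\lambda)\le(\mu-\lambda)^2/\lambda$. So the divergence between the laws of the counts under $X$ and $X'$ is at most
\[
\sum_{i,r:\ a_{ij}(r)>0}\frac{\gamma^2a_{ij}(r)^2}{B\,a_{ij}(r)}\le\frac{N\gamma^2}B .
\]
The assumed decoder shows that the total variation distance between these laws is at least $1/2$. By Pinsker's inequality, $N\gamma^2/B\ge1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thmRelax}}

\subsubsection{Auxiliary lemmas}

Throughout these lemmas the design is nonnegative and identifies $\mathcal X_s$, and $M\le2s-4$. In particular, $s\ge3$. We also assume that no signal has property (a):
\begin{equation}\label{hyp}
\text{for every $\tilde X\in\mathcal X_s$, some solution of \eqref{noiseless} vanishes outside $\RS(\tilde X)$.}
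\end{equation}

\begin{lem}\label{lemClosure}
Let $|S|\le s$. Let $X,W\ge0$ have the same means, with $\RS(X)\subseteq S$. Then some $Z\ge0$ with these means satisfies $\RS(Z)\subseteq S$ and $\|Z\|_{1,2}\le\|W\|_{1,2}$.
\end{lem}

\begin{proof}
Let $O$ equal one on the rows in $S$ and zero elsewhere. The matrix $X+O/n$ is in $\mathcal X_s$ and has the same means as $W+O/n$. By \eqref{hyp}, some $Z_n\ge0$ with these means vanishes outside $S$ and satisfies $\|Z_n\|_{1,2}\le\|W+O/n\|_{1,2}$. Take a limit point as $n\to\infty$.
\end{proof}

\begin{lem}\label{lemSum}
Suppose that $A_i\beta=0$, that $\beta$ has at most $s$ nonzero entries, and that $a_{ik}\ne0$ whenever $\beta(k)\ne0$. Then $\sum_k\beta(k)=0$.
\end{lem}

\begin{proof}
The vector $\beta$ is a linear combination of null vectors of minimal support whose supports lie in $\mathrm{supp}(\beta)$. We may therefore assume that $\beta$ is nonzero and has minimal support. The columns involved are nonnegative and nonzero, so $\beta$ has entries of both signs. Hence the columns of $A_i$ in $S=\mathrm{supp}(\beta^+)$ are linearly independent.

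Apply Lemma~\ref{lemClosure} with $x_i=\beta^+$, $w_i=\beta^-$, and all other columns zero. Independence gives $z_i=\beta^+$. Thus $\|\beta^+\|_1\le\|Z\|_{1,2}\le\|\beta^-\|_1$. The same argument for $-\beta$ gives equality.
\end{proof}

\begin{lem}\label{lemFew}
Each $A_i$ has at most $M+2$ distinct nonzero columns.
\end{lem}

\begin{proof}
Suppose that a set $E$ of $M+3$ indices gives distinct nonzero columns of $A_i$. The vectors $\alpha$ supported in $E$ with $A_i\alpha=0$ and $\sum_k\alpha(k)=0$ form a space $\mathcal N$ of dimension at least two. Its unit sphere is connected.

\emph{A balanced null vector.}
On this sphere, consider the vectors with at least $s$ positive entries, and those with at least $s$ negative entries. These two sets are open, and each is the negative of the other. They are disjoint because $|E|\le2s-1$. Hence they do not cover the sphere.

So some nonzero $\alpha\in\mathcal N$ has at most $s-1$ entries of each sign. Choose such an $\alpha$ with the smallest support. Then no nonzero $\alpha'\in\mathcal N$ is supported in a proper subset of $\mathrm{supp}(\alpha)$. Otherwise, take the $t$ of least modulus for which $\alpha-t\alpha'$ loses a nonzero entry. This vector is nonzero and keeps the signs of the remaining entries, which contradicts the choice of $\alpha$.

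Let $P=\mathrm{supp}(\alpha^+)$ and $Q=\mathrm{supp}(\alpha^-)$. Both are nonempty. They are not both singletons, since the columns are distinct and $\alpha$ sums to zero. Changing the sign of $\alpha$ if needed, assume $|Q|\ge2$.

\emph{Effect on the other matrices.}
We claim that
\begin{equation}\label{cone}
a_{nk}\in\mathrm{cone}\{a_{nl}:l\in P\}\qquad\text{for all }k\in Q\text{ and }n\ne i .
\end{equation}
The set $S=P\cup\{k\}$ has at most $s$ elements and is a proper subset of $\mathrm{supp}(\alpha)$. By Lemma~\ref{lemSum}, any null vector of $A_i$ supported in $S$ lies in $\mathcal N$, and so it is zero. The columns of $A_i$ in $S$ are therefore independent.

Apply Lemma~\ref{lemClosure} with
\[
x_i=\alpha^+,\qquad w_i=\alpha^-,\qquad x_n=w_n=e_k,
\]
and all other columns zero. Independence gives $z_i=\alpha^+$. Row $k$ of $W$ has two positive entries, so
\[
\|\alpha^+\|_1+Z(k,n)\le\|Z\|_{1,2}\le\|W\|_{1,2}<\|\alpha^-\|_1+1=\|\alpha^+\|_1+1 .
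\]
Hence $Z(k,n)<1$. The equation $A_nz_n=a_{nk}$ reads $(1-Z(k,n))\,a_{nk}=\sum_{l\in P}Z(l,n)\,a_{nl}$, which proves \eqref{cone}.

\emph{Case 1: $|P|=1$.}
Fix $k\in Q$ and put $T=(P\cup Q)\setminus\{k\}$, so that $|T|\le s-1$. We have $a_{ik}\in V_i(T)$ because $A_i\alpha=0$. For $n\ne i$, we have $a_{nk}\in V_n(T)$ by \eqref{cone}. This contradicts Proposition~\ref{propMask}.

\emph{Case 2: $|P|\ge2$.}
Now \eqref{cone} also holds with $P$ and $Q$ exchanged. For $n\ne i$, the vector $\sum_{l\in P\cup Q}a_{nl}$ is then a combination of the columns in $P$ with strictly positive coefficients. It is also such a combination of the columns in $Q$. Together with $A_i\alpha^+=A_i\alpha^-$, this gives two members of $\mathcal X_s$ with equal means and patterns $P\ne Q$. This contradicts identification.
\end{proof}

\begin{lem}\label{lemTwin}
For every $j$, there is an $i$ such that $a_{ij}$ is nonzero and differs from all other columns of $A_i$.
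\end{lem}

\begin{proof}
Suppose that this fails for $j$. The set $F_0=\{i:a_{ij}\ne0\}$ is nonempty by Proposition~\ref{propMask}. Call $k\ne j$ a \emph{twin on} $F\subseteq F_0$ if $a_{ik}=a_{ij}$ for all $i\in F$. By assumption, there is a twin on every singleton in $F_0$. We show by induction that there is a twin on $F_0$.

Let $k$ be a twin on $F$, let $n\in F_0\setminus F$, and let $k'$ be a twin on $\{n\}$. Put $F'=F\cup\{n\}$. If $k=k'$, it is a twin on $F'$. Otherwise, let $X$ have row $k$ equal to $1_F$ and row $k'$ equal to $e_n$. Let $W$ have row $j$ equal to $1_{F'}$. All other rows are zero.

These matrices have equal means. Lemma~\ref{lemClosure} with $S=\{k,k'\}$ gives nonnegative rows $z$ and $z'$ such that
\[
\|z\|_2+\|z'\|_2\le\sqrt{|F'|},\qquad z(i)\,a_{ik}+z'(i)\,a_{ik'}=a_{ij}\quad(i\in F').
\]
For $i\in F'$, one of $a_{ik}$ and $a_{ik'}$ equals $a_{ij}\ne0$. If the other is zero, then $z(i)+z'(i)\ge1$. If it is nonzero, Lemma~\ref{lemSum} gives $z(i)+z'(i)=1$. Therefore
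\[
\sqrt{|F'|}\le\|z+z'\|_2\le\|z\|_2+\|z'\|_2\le\sqrt{|F'|}.
\]
Equality throughout forces $z=\tau1_{F'}$ and $z'=(1-\tau)1_{F'}$ for some $\tau\in[0,1]$.

If $\tau=1$, then $k$ is a twin on $F'$. If $\tau<1$, the equation for $i\in F$ gives $a_{ik'}=a_{ij}$, so $k'$ is a twin on $F'$. This completes the induction.

A twin $k$ on $F_0$ satisfies $a_{ij}\in V_i(\{k\})$ for all $i\in[N]$. This contradicts Proposition~\ref{propMask}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thmRelax}}

\begin{proof}
\emph{Part (a).}
Assume \eqref{hyp}. By Lemma~\ref{lemTwin}, each index has a nonzero, unrepeated column in some matrix. By Lemma~\ref{lemFew}, each matrix has at most $M+2$ such columns. Hence $K\le(M+2)N$, contrary to the hypothesis. So \eqref{hyp} fails for some $\tilde X$, and this signal has property (a).

\emph{Part (b).}
Let $\mathcal Z$ be the solution set of \eqref{noiseless} for this signal, and let $v$ be the optimal value. The set $\mathcal Z$ is compact. By (a), there is a $\delta>0$ such that each member of $\mathcal Z$ has a row outside $\RS(\tilde X)$ of norm at least $2\delta$.

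Suppose $\theta\tilde X\in\mathcal S$. Then $\theta\mathcal Z\subseteq\mathcal S$, because membership depends only on the means. Every solution $\hat X$ of \eqref{L12} therefore satisfies $\|\hat X/\theta\|_{1,2}\le v$. With $\bar\lambda=\max_i\|A_i\tilde x_i\|_\infty$, inequality \eqref{width} also gives
\[
\max_i\|A_i(\hat x_i/\theta-\tilde x_i)\|_\infty\le4\sqrt{\epsilon\bar\lambda/\theta}+4\epsilon/\theta .
\]
The nonnegative matrices that satisfy these two bounds in place of $\hat X/\theta$ form compact sets that do not depend on the counts. These sets decrease to $\mathcal Z$ as $\theta\to\infty$. For all large $\theta$, they lie within distance $\delta$ of $\mathcal Z$ in the norm $\|\cdot\|_{1,2}$. Hence $\hat X$ has a row outside $\RS(\tilde X)$ of norm at least $\delta\theta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{chenhuo} J. Chen and X. Huo, ``Theoretical results on sparse representations of multiple-measurement vectors,'' \emph{IEEE Trans. Signal Process.}, vol. 54, no. 12, pp. 4634--4643, 2006.
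\bibitem{davies} M. E. Davies and Y. C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2, pp. 1135--1146, 2012.
\bibitem{berg} E. van den Berg and M. P. Friedlander, ``Joint-sparse recovery from multiple measurements,'' arXiv:0904.2051, 2009.
\bibitem{crn} E. Chunikhina, R. Raich, and T. Nguyen, ``Confidence-constrained joint sparsity recovery under the Poisson noise model,'' arXiv:1309.1193, 2013.
\bibitem{heckel} R. Heckel and H. B\"olcskei, ``Joint sparsity with different measurement matrices,'' arXiv:1210.2272, 2012.
\bibitem{baron} D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403, 2009.
\bibitem{ramesh1} L. Ramesh, C. R. Murthy, and H. Tyagi, ``Sample-measurement tradeoff in support recovery under a subgaussian prior,'' arXiv:1912.11247, 2019.
\bibitem{ramesh2} L. Ramesh, C. R. Murthy, and H. Tyagi, ``Phase transitions for support recovery from Gaussian linear measurements,'' arXiv:2102.00235, 2021.
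\bibitem{dr} A. G. D'yachkov and V. V. Rykov, ``Bounds on the length of disjunctive codes,'' \emph{Problemy Peredachi Informatsii}, vol. 18, no. 3, 1982.
\bibitem{ruszinko} M. Ruszink\'o, ``On the upper bound of the size of the $r$-cover-free families,'' \emph{J. Combin. Theory Ser. A}, vol. 66, 1994.
\bibitem{furedi} Z. F\"uredi, ``On $r$-cover-free families,'' \emph{J. Combin. Theory Ser. A}, vol. 73, 1996.
\bibitem{debonis} A. De Bonis, ``New selectors and locally thin families with applications to multi-access channels supporting simultaneous transmissions,'' \emph{Theoret. Comput. Sci.}, 2019.
\bibitem{klonowski} M. Klonowski, D. R. Kowalski, and D. Pajak, ``Generalized framework for group testing: Queries, feedbacks and adversaries,'' arXiv:2112.01340, 2021.
\bibitem{kowalski} D. R. Kowalski and D. Pajak, ``Efficient deterministic quantitative group testing for precise information retrieval,'' arXiv:2112.02427, 2021.
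\bibitem{dushnik} B. Dushnik, ``Concerning a certain set of arrangements,'' \emph{Proc. Amer. Math. Soc.}, vol. 1, 1950.
\bibitem{ks} W. Kautz and R. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, no. 4, pp. 363--377, 1964.
\bibitem{dgv} A. De Bonis, L. Gasieniec, and U. Vaccaro, ``Optimal two-stage algorithms for group testing problems,'' \emph{SIAM J. Comput.}, vol. 34, no. 5, 2005.
\bibitem{inr} P. Indyk, H. Q. Ngo, and A. Rudra, ``Efficiently decodable non-adaptive group testing,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2010.
\bibitem{odlyzko} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol. 47, 1988.
\bibitem{fuchs} J.-J. Fuchs, ``Sparsity and uniqueness for some specific under-determined linear systems,'' in \emph{Proc. IEEE ICASSP}, 2005.
\bibitem{dt} D. L. Donoho and J. Tanner, ``Sparse nonnegative solution of underdetermined linear equations by linear programming,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 102, no. 27, 2005.
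\end{thebibliography}

\end{document}
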